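\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,bm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\topo}{\mathcal{T}}
\newcommand{\ann}{\mathcal{A}}
\newcommand{\evid}{\mathcal{E}}
\newcommand{\fam}{\mathcal{H}}
\newcommand{\val}{\mathcal{V}}
\newcommand{\Lang}{\mathfrak{L}}
\newcommand{\Int}{\mathit{Int}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\A}{\mathrm{A}}
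\newcommand{\E}{\mathrm{E}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\f}{\varphi}
\newcommand{\eff}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\nem}{\mathsf{ne}}

\title{\bfseries Spending the Budget:\\ Dichotomies for Knowledge and Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiring-annotated topological spaces (seats) record which evidence a budget can buy. We study what an agent can come to know by spending the budget. To this end, we index the effort modality of Moss and Parikh by resources: $\eff{a}\f$ says that $\f$ holds after some truthful observation that $a$ pays for. Call an element $a$ of a semiring $K$ \emph{reusable} if it lies in the ideal generated by $aKa$, and \emph{consumable} otherwise. For the language with one budget $a$ and unrestricted effort, we prove a dichotomy over every semiring. The logic of uniform bounded seats is decidable if $a$ is reusable, and many-one equivalent to full second-order logic if $a$ is consumable. In the latter case, the validity of a single formula is equivalent to the Continuum Hypothesis. With all budgets in the language, the corresponding dichotomy holds for continuous uniform bounded seats over computable semirings with decidable ideal membership. Non-uniform costs yield second-order complexity for every non-trivial budget. Costs given by a probability measure yield a logic that is not recursively axiomatisable, for every budget strictly between $0$ and $1$.
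\end{abstract}

\section{Introduction}

Topological epistemic logic represents evidence by open sets \cite{BBOS} and learning by the passage to an open subspace. Moss and Parikh \cite{MP,DMP} called this passage \emph{effort} and gave it a modality. Their logic does not measure effort, so every observation is within reach. Over topological spaces, it is decidable \cite{Georgatos}.

Majer, Manoorkar, Poiger and Sedl\'ar \cite{MMPS} recently supplied a general way to measure it. Their \emph{semiring-annotated topological spaces} (seats) attach to each open set the resources that suffice to observe it. They axiomatise several logics of seats, all of them static: these logics say what is affordable, but nothing is ever bought. The first two problems they pose are whether representing resources has a computational cost, and how to extend the logics by dynamics, in particular by updates to subspaces.

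We take up these problems together. We add to their language the operators $\eff{a}\f$, read as `$\f$ holds after some truthful observation that can be made on budget $a$'. Since the zero of the semiring is the unlimited budget, $\eff{\zero}$ is the operator of Moss and Parikh. The computational cost of resources turns out to depend on one algebraic property. A resource $a\in K$ is \emph{reusable} if it belongs to the ideal generated by $aKa$, as access rights do. Otherwise it is \emph{consumable}, as money and energy are. We work with bounded seats, and each result also holds for strong bounded seats if ideals are taken to be strong. A seat is \emph{uniform} if its costs do not depend on the state.

\begin{itemize}
\item \emph{One budget} (Theorem~\ref{thm:one}). Let $K$ be any semiring and consider the language with the budgets $a$ and $\zero$. The logic of uniform seats is decidable if $a$ is reusable. If $a$ is consumable, it is many-one equivalent to the set of valid sentences of full second-order logic. Without uniformity, the second alternative holds unless $a$ buys everything in every seat.
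\item \emph{All budgets} (Theorem~\ref{thm:all}). Let $K$ be computable and consider uniform seats that are \emph{continuous}, as all finite seats are. If every resource is reusable, their logic has the finite model property and is Turing equivalent to ideal membership in $K$. Otherwise it is equivalent to second-order logic.
\item \emph{Probability} (Theorem~\ref{thm:prob}). If the cost of an observation is the probability of what it excludes, the logic is not recursively axiomatisable. This holds for any one budget in $(0,1)$ together with unrestricted effort, and even for finite spaces.
\end{itemize}

Thus no effective proof system is complete for knowledge and effort paid for in money, although effort alone and a static budget alone are both decidable (Remark~\ref{rem:static}). We do not settle the case of several reusable budgets over uniform seats that need not be continuous.

The lower bounds have to work with a single agent, who can only discard states and cannot refer back to what was discarded. The main idea is to make each purchase discard a `token' which uses up so much of the budget that only one prescribed region of the space can shrink along with it. Different regions then act as independent second-order variables.

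Section~\ref{sec:motivation} motivates the new operators and Section~\ref{sec:seats} defines them. Section~\ref{sec:reusable} contains the decidability results, Section~\ref{sec:consumable} the interpretation of second-order logic, and Section~\ref{sec:dichotomies} the main theorems. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open problems. Routine verifications are collected in Appendix~\ref{app}.

\section{Motivation}\label{sec:motivation}

This section explains informally why budgets call for an effort modality, and why they come in two kinds.

\subsection{Effort}

An agent who considers the states in an open set $U$ possible, and then observes the open set $W$, is left with $U\cap W$. The formula $\A p$ says that $p$ holds throughout the current set. Hence $\eff{a}\A p$ says that $p$ can be made certain on budget $a$. This is the weighted interior $\Box_a p$ of \cite{MMPS}. In uniform seats, their justified belief $\mathrm{B}^a_b\,p$ is equivalent to
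\[
\F_a p\land \A[b]\E\Box p .
\]
In words, evidence for $p$ is affordable on budget $a$, and no observation affordable on budget $b$ rules out all such evidence.

So these operators already describe a single purchase. Longer inquiries require nesting. For instance, $[c]\mathrm{B}^a_b\,p$ says that the justification survives every truthful observation that an opponent with budget $c$ can make. The formula $\eff{d}[c]\mathrm{B}^a_b\,p$ says that such a stable justification can be bought for $d$.

\subsection{Paying twice}

Two observations made on budget $a$ can be combined on budget $aa$. The question is whether they can always be combined on budget $a$. The semirings in the next two examples all occur in \cite{MMPS}.

\begin{example}[Reusable resources]\label{ex:reusable}
Qualifications in access control form a distributive lattice, and a user who has opened one database is still qualified to open the next. Waiting time on a stream behaves in the same way. Its semiring is $\langle\mathbb{N}\cup\{\infty\},\min,\max,\infty,0\rangle$, and a prefix that has been read can answer any number of questions. In both cases $aa=a$.
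\end{example}

\begin{example}[Consumable resources]\label{ex:consumable}
Battery charge, money and tolerated risk are measured in tropical semirings such as $\langle[0,\infty],\min,+,\infty,0\rangle$. Here $aKa=[2a,\infty]$, which does not contain $a$ if $0<a<\infty$.
\end{example}

\section{Seats and effort}\label{sec:seats}

We now recall seats, classify resources, and define the logics to be studied.

\subsection{Seats}

Fix a semiring $\langle K,\oplus,\odot,\zero,\one\rangle$, not necessarily commutative. An \emph{ideal} is a subset that contains $\zero$ and is closed under $\oplus$ and under multiplication by arbitrary elements on either side. It is \emph{strong} if it contains $b$ and $c$ whenever it contains $b\oplus c$. Everything below has a second reading, in which `ideal' always means `strong ideal'. The proofs cover both readings. We write $\Id(Z)$ for the least ideal containing $Z\subseteq K$.

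\begin{definition}[Seats]
A \emph{seat} $\langle X,\topo,\ann\rangle$ consists of a non-empty topological space and an ideal $\ann(U,x)$ for each $U\in\topo$ and $x\in X$, such that $\ann(X,x)=K$ and
\begin{gather}
U\subseteq V\ \Rightarrow\ \ann(U,x)\subseteq\ann(V,x),\label{s:mono}\\
b\in\ann(U,x)\text{ and }c\in\ann(V,x)\ \Rightarrow\ bc\in\ann(U\cap V,x).\label{s:comb}
\end{gather}
We put $\evid_a(x)=\{U\in\topo\mid a\in\ann(U,x)\}$.
\end{definition}

These are the bounded seats of \cite{MMPS} or, in the second reading, the strong bounded seats. Each $\evid_a(x)$ is an \emph{upper family}, by which we mean an upward closed subset of $\topo$ that contains $X$. Moreover, $\evid_\zero(x)=\topo$. A \emph{filter} is an upper family closed under binary intersections. It may be all of $\topo$.

\begin{definition}
A seat is
\begin{itemize}
\item \emph{uniform} if $\ann(U,x)$ does not depend on $x$, in which case we omit $x$;
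\item \emph{continuous} if $\ann(\Int\bigcap_iU_i,x)=\bigcap_i\ann(U_i,x)$ for every $x$ and every non-empty downward directed family of open sets $U_i$;
\item \emph{probabilistic} if $K$ is the tropical semiring $[0,\infty]$ and $\ann(U,x)=[\mu(X\setminus U),\infty]$ for a fixed Borel probability measure $\mu$.
\end{itemize}
\end{definition}

Continuity says that a budget which buys ever finer pieces of evidence also buys their limit. Every seat with finite $X$ is continuous. Probabilistic seats are uniform instances of the Borel cost seats of \cite[Section~3.2]{MMPS}.

\subsection{Reusable and consumable resources}

\begin{definition}
An element $a\in K$ is \emph{reusable} if $a\in\Id(aKa)$, and \emph{consumable} otherwise. It is \emph{unlimited} if $a\in\Id(\varnothing)$.
\end{definition}

Unlimited elements are reusable. In the first reading, only $\zero$ is unlimited.

\begin{lemma}[Representation]\label{lem:rep}
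Let $a\in K$.
\begin{enumerate}
\item In every seat, $\evid_a(x)$ is a filter if $a$ is reusable, and $\evid_a(x)=\topo$ if $a$ is unlimited.
\item Let an upper family $\fam(x)$ be given for each point $x$ of a non-empty space. Suppose that $a$ is consumable, or that $a$ is not unlimited and every $\fam(x)$ is a filter. Then the space carries a seat with $\evid_a(x)=\fam(x)$ for all $x$. This seat is uniform if $\fam(x)$ does not depend on $x$. It is continuous if each $\fam(x)$ is closed under interiors of downward directed intersections.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $U,V\in\evid_a(x)$, then $ak\in\ann(U,x)$ for all $k\in K$. By \eqref{s:comb}, the ideal $\ann(U\cap V,x)$ includes $aKa$, and so it contains $a$ if $a$ is reusable. An unlimited element belongs to every ideal.

2. If $a$ is consumable, put
\[
\ann(U,x)=\begin{cases}
K&\text{if }U=X,\\
\Id(\{a\})&\text{if }X\neq U\in\fam(x),\\
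\Id(aKa)&\text{if }U\notin\fam(x).
\end{cases}
\]
Otherwise put $\ann(U,x)=K$ for $U\in\fam(x)$, and $\ann(U,x)=\Id(\varnothing)$ for the other $U$. The required properties are checked in Appendix~\ref{app:rep}.
\end{proof}

\subsection{The logics}

\begin{definition}
The language $\Lang_K$ is given by the grammar
\[
\f::=p\mid\neg\f\mid\f\land\f\mid\Box\f\mid\A\f\mid\F_b\f\mid\eff{b}\f\qquad(b\in K).
\]
For $a\in K$, the \emph{one-budget language} $\Lang_a$ allows only $b\in\{a,\zero\}$. We abbreviate $\neg\A\neg$ by $\E$ and $\neg\eff{b}\neg$ by $[b]$.
\end{definition}

\begin{definition}
A \emph{model} is a seat with a valuation $\val$. Formulas are evaluated at pairs $(x,U)$ with $x\in U\in\topo$. Writing $\sem{\f}^U=\{y\in U\mid(y,U)\models\f\}$, we use the usual Boolean clauses and
\begin{align*}
(x,U)&\models p&&\text{iff}\quad x\in\val(p),\\
(x,U)&\models\Box\f&&\text{iff}\quad x\in\Int\sem{\f}^U,\\
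(x,U)&\models\A\f&&\text{iff}\quad \sem{\f}^U=U,\\
(x,U)&\models\F_b\f&&\text{iff}\quad U\cap W\subseteq\sem{\f}^U\text{ for some }W\in\evid_b(x),\\
(x,U)&\models\eff{b}\f&&\text{iff}\quad (x,U\cap W)\models\f\text{ for some }W\in\evid_b(x)\text{ with }x\in W.
\end{align*}
A model \emph{satisfies} $\f$ if $(x,X)\models\f$ for some $x$. A formula is \emph{valid} in a class of seats if no model on a seat of the class satisfies its negation. The \emph{logic} of the class is the set of its valid formulas. Two formulas are \emph{equivalent} in a class if they hold at the same pairs in all its models.
\end{definition}

For $U=X$ and formulas without effort, this is the semantics of \cite{MMPS}. For general $U$, the subspace carries the annotation used in their canonical models: $b$ suffices for $V\subseteq U$ if it suffices for some $W$ with $U\cap W\subseteq V$. The operator $\eff{\zero}$ ranges over all open neighbourhoods of $x$ inside $U$.

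\begin{remark}
The element $a$ is reusable exactly when the transitivity scheme $\eff{a}\eff{a}\f\to\eff{a}\f$ is valid in uniform seats. One direction is Lemma~\ref{lem:rep}(1). For the other, take the discrete space $\{x,y,z\}$ with $\evid_a=\{\{x,y\},\{x,z\},\{x,y,z\}\}$ and $\val(p)=\{x\}$, and let $\f=\A p$.
\end{remark}

\section{Reusable resources and decidability}\label{sec:reusable}

In this section, all seats are uniform and all budgets that occur in formulas are reusable. We eliminate effort in favour of an operator that does not depend on the current open set, and then decide the resulting language. The elimination extends the normal form argument known for unrestricted announcements and effort \cite{DKO,BOV}.

Write $V\subseteq_aP$ if $V\cap W\subseteq P$ for some $W\in\evid_a$. Let $\J_a\f$ abbreviate $\eff{\zero}\F_a\f$, which says that evidence for $\f$ is \emph{locally} affordable. We treat $\J_a$ as a single connective.

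\begin{definition}
A formula is \emph{local} if it is built from variables by $\neg$, $\land$, $\Box$ and the $\J_a$. A \emph{global atom} is a formula $\A\alpha$ or $\F_a\alpha$ with $\alpha$ local. A \emph{normal form} is a Boolean combination of local formulas and global atoms.
\end{definition}

For local $\alpha$, put $|\alpha|=\sem{\alpha}^X$. An immediate induction gives $\sem{\alpha}^U=|\alpha|\cap U$, together with
\[
|\Box\alpha|=\Int|\alpha|\qquad\text{and}\qquad|\J_a\alpha|=\bigcup\{V\in\topo\mid V\subseteq_a|\alpha|\}.
\]
At $(x,U)$, the atom $\A\alpha$ says that $U\subseteq|\alpha|$, and the atom $\F_a\alpha$ says that $U\subseteq_a|\alpha|$.

\begin{lemma}[Reduction law]\label{lem:law}
Let $a$ be reusable and $b\in\{a,\zero\}$. For local $\alpha,\beta,\beta',\gamma_i,\delta_j$, put
\[
\chi=\alpha\land\A\beta\land\F_a\beta'\land\bigwedge_i\neg\A\gamma_i\land\bigwedge_j\neg\F_a\delta_j
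\qquad\text{and}\qquad\lambda=\Box\beta\land\J_a\beta'.
\]
In uniform seats, $\eff{b}\chi$ is equivalent to
\begin{equation}\label{eq:law}
\alpha\land\lambda\land\F_b(\beta\land\beta')\land\bigwedge_i\neg\A(\lambda\to\gamma_i)\land\bigwedge_j\neg\F_a\bigl(\Box(\beta\land\beta')\to\delta_j\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Call an open set $V$ \emph{good} if $V\subseteq|\beta|$ and $V\subseteq_a|\beta'|$. Good sets are closed under open subsets and, since $\evid_a$ is a filter, under finite unions. Their union is $|\lambda|$. Put $O=\Int|\beta\land\beta'|$.

Suppose that $(x,V)\models\chi$, where $V=U\cap W$ and $W\in\evid_b$. Then $V$ is good, so $V\subseteq|\lambda|$. This gives $\alpha$, $\lambda$ and each $\neg\A(\lambda\to\gamma_i)$ at $(x,U)$. Choose $W'\in\evid_a$ with $V\cap W'\subseteq O$. If $b=a$, then $W\cap W'$ witnesses $\F_b(\beta\land\beta')$, and if $b=\zero$, then $\varnothing$ does. If some $W''\in\evid_a$ witnessed $\F_a(\Box(\beta\land\beta')\to\delta_j)$ at $(x,U)$, we would have $V\cap W'\cap W''\subseteq|\delta_j|$, contrary to $(x,V)\models\neg\F_a\delta_j$.

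Conversely, suppose that \eqref{eq:law} holds at $(x,U)$. For each $i$, choose $y_i\in(U\cap|\lambda|)\setminus|\gamma_i|$. Let $V$ be the union of the good set $U\cap O$ with good neighbourhoods, taken inside $U$, of $x$ and of each $y_i$. Then $V$ is good and $V\not\subseteq|\gamma_i|$. Also $V\not\subseteq_a|\delta_j|$, since otherwise $U\cap O\subseteq_a|\delta_j|$, contrary to the last conjunct. Hence $(x,V)\models\chi$. Finally, choose $W\in\evid_b$ with $U\cap W\subseteq O$. Then $x\in W\cup V\in\evid_b$ and $U\cap(W\cup V)=V$.
\end{proof}

In a continuous uniform seat, the filter $\evid_a$ is downward directed and therefore has a least element $W_a$. Then $V\subseteq_aP$ just means $V\cap W_a\subseteq P$. It follows that $\F_a\alpha$ is equivalent to $\A\J_a\alpha$ for local $\alpha$.

\begin{lemma}[Normal forms]\label{lem:nf}
\leavevmode
\begin{enumerate}
\item Let $a$ be reusable. From $\f\in\Lang_a$ one can compute a normal form, with no indexed connectives other than $\J_a$ and $\F_a$, that is equivalent to $\f$ in uniform seats.
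\item Let every element of $K$ be reusable. From $\f\in\Lang_K$ one can compute a normal form that is equivalent to $\f$ in continuous uniform seats.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\f$, so it suffices to treat a modality applied to a normal form $\nu$. The formula $\F_\zero\nu$ is equivalent to $\top$. Let $g$ range over the conjunctions of literals that fix the truth values of the global atoms of $\nu$, and let $\nu_g$ be the local formula obtained by substituting these values. The truth of $g$ at $(x,U)$ depends only on $U$. Hence, for $\mathrm{M}\in\{\Box,\A,\F_a\}$, the formula $\mathrm{M}\nu$ is equivalent to $\bigvee_g(g\land\mathrm{M}\nu_g)$.

For $\eff{b}\nu$, distribute $\eff{b}$ over a disjunctive normal form of $\nu$. In case~1, every disjunct can be written as in Lemma~\ref{lem:law}, because $\A$ and $\F_a$ commute with finite conjunctions. In case~2, first replace every global atom $\F_c\alpha$ by $\A\J_c\alpha$. Then apply Lemma~\ref{lem:law} with $a=b$, with $\beta'=\top$ and with no $\delta_j$.
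\end{proof}

Without continuity, the finite model property fails. Indeed, if $a$ is not unlimited, then $\A\J_a\bot\land\neg\F_a\bot$ is satisfied in the discrete space $\mathbb{N}$ with the cofinite filter, but in no continuous uniform seat. We therefore use finite descriptions of infinite models.

\begin{definition}
A \emph{sketch} consists of a finite preorder $\langle S,\le\rangle$, an upset $H\subseteq S$, a valuation, and a relation $\lhd$ such that
\[
s\lhd t\ \Rightarrow\ s\le t\in H,\qquad\qquad s'\le s\lhd t\le t'\ \Rightarrow\ s'\lhd t'.
\]
In a sketch, $\Box$ and $\J_a$ are the box operators of $\le$ and $\lhd$. The atom $\A\alpha$ says that $\alpha$ holds throughout $S$, and $\F_a\alpha$ says that $\alpha$ holds throughout $H$.
\end{definition}

\begin{lemma}\label{lem:sketch}
Let $\nu$ be a normal form of length $\ell$ as in Lemma~\ref{lem:nf}(1). Then $\nu$ is satisfiable in a space with a filter $\evid_a$ if and only if it holds at some element of a sketch with at most $4^\ell$ elements.
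\end{lemma}
\begin{proof}
Suppose that $\nu$ is satisfied in such a space. Let $\Sigma$ be the set of its local subformulas. The \emph{type} of a point is the set of formulas in $\Sigma\cup\{\Box\alpha\mid\alpha\in\Sigma\}$ that hold there. Let $S$ be the set of types of points, with the obvious valuation. Let $W_*\in\evid_a$ be the intersection of those sets $\Int|\alpha|$, for $\alpha\in\Sigma$, that belong to $\evid_a$, and let $H$ be the set of types of points of $W_*$. Put $s\le t$ if $t$ contains every member of $s$ of the form $\Box\alpha$ or $\J_a\alpha$. Put $s\lhd t$ if $s\le t\in H$ and $\Box\alpha\in t$ whenever $\J_a\alpha\in s$. This is a sketch.

We show by induction that a formula in $\Sigma$ holds at $s$ iff it belongs to $s$. If $\Box\alpha$ or $\J_a\alpha$ belongs to $s$, then all the relevant successors of $s$ contain $\Box\alpha$, and hence $\alpha$. For the converses, let $x$ have type $s$, and let $V$ be the intersection of the open sets $|\Box\beta|$ and $|\J_a\beta|$ whose formulas belong to $s$. If $\Box\alpha\notin s$, then $V$ has a point outside $|\alpha|$, and its type lies above $s$. Now let $\J_a\alpha\notin s$. For each $\J_a\beta\in s$, choose an open $V_\beta\ni x$ and $W_\beta\in\evid_a$ with $V_\beta\cap W_\beta\subseteq\Int|\beta|$. Since $x\notin|\J_a\alpha|$, the set
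\[
\Bigl(V\cap\bigcap_\beta V_\beta\Bigr)\cap\Bigl(W_*\cap\bigcap_\beta W_\beta\Bigr)
\]
has a point outside $|\alpha|$. Its type $t$ satisfies $s\lhd t$. This completes the induction. Global atoms keep their values too, because $X\subseteq_a|\alpha|$ iff $W_*\subseteq|\alpha|$ for $\alpha\in\Sigma$.

Conversely, take a sketch. On $X=S\times\mathbb{N}$, define
\[
(s,n)\sqsubseteq(t,m)\quad\text{iff}\quad(s\le t\text{ and }n=m)\ \text{ or }\ (s\lhd t\text{ and }n\le m).
\]
The conditions on $\lhd$ make this a preorder. Give $X$ the topology of upsets and the valuation inherited from $S$. Let $\evid_a$ be the filter generated by the open sets $H_m=H\times\{k\mid k\ge m\}$. The least neighbourhood of $(s,n)$ projects onto $\{t\mid s\le t\}$. For $m>n$, its intersection with $H_m$ projects onto $\{t\mid s\lhd t\}$. By induction, a local formula holds at $(s,n)$ iff it holds at $s$. Since each $H_m$ projects onto $H$, global atoms keep their values as well.
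\end{proof}

Applied to normal forms without $\J_a$ and $\F_a$, the first half of this proof gives the known fact that the topological logic of $\Box$ and $\A$ has the finite model property and is decidable \cite{Shehtman}.

\begin{theorem}[Decidability I]\label{thm:dec1}
If $a$ is reusable, the $\Lang_a$-logic of uniform seats is decidable.
\end{theorem}
\begin{proof}
To test a formula for satisfiability, compute its normal form $\nu$. If $a$ is not unlimited, then $\evid_a$ ranges over all filters by Lemma~\ref{lem:rep}, so Lemma~\ref{lem:sketch} reduces the test to a finite search. If $a$ is unlimited, replace all subformulas $\J_a\alpha$ and $\F_a\alpha$ of $\nu$ by $\top$. This leaves a formula in $\Box$ and $\A$.
\end{proof}

We call $K$ \emph{computable} if its domain is a decidable subset of $\mathbb{N}$ and its operations are computable. \emph{Ideal membership} is the problem of deciding, for $c\in K$ and finite $Z\subseteq K$, whether $c\in\Id(Z)$.

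\begin{theorem}[Decidability II]\label{thm:dec2}
Let every element of $K$ be reusable. Then continuous uniform seats and finite uniform seats have the same $\Lang_K$-logic. If $K$ is computable, this logic is Turing equivalent to ideal membership.
\end{theorem}
\begin{proof}
Let $\nu$ be the normal form of $\f$ and let $B$ be its finite set of budgets. Take fresh variables $w_a$ for $a\in B$. Obtain $\nu^\circ$ by replacing, recursively, $\J_a\alpha$ by $\Box(w_a\to\alpha)$ and $\F_a\alpha$ by $\A(w_a\to\alpha)$, and then adding the conjuncts
\begin{equation}\label{eq:cover}
\A(w_a\to\Box w_a)\quad(a\in B),\qquad
\A\Bigl(w_c\to\bigvee_{a\in Z}w_a\Bigr)\quad(Z\subseteq B,\ c\in B\cap\Id(Z)).
\end{equation}

Suppose that $\f$ is satisfied in a continuous uniform seat. Interpret $w_a$ as the least element $W_a$ of $\evid_a$. The replacements then preserve truth. The ideal $\ann(\bigcup_{a\in Z}W_a)$ includes $Z$, so it contains every $c\in\Id(Z)$. Hence $W_c\subseteq\bigcup_{a\in Z}W_a$ for such $c$, and $\nu^\circ$ is satisfied.

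Conversely, suppose that $\nu^\circ$ is satisfied in a topological space, which we may take to be finite. Put
\[
Z_x=\{a\in B\mid x\notin\val(w_a)\},\qquad\ann(U)=\bigcap_{x\notin U}\Id(Z_x).
\]
Then $\ann(X)=K$ and $\ann(U\cap V)=\ann(U)\cap\ann(V)$, so this is a finite uniform seat. By \eqref{eq:cover}, $B\cap\Id(Z_x)=Z_x$. Therefore $\evid_a=\{U\in\topo\mid\val(w_a)\subseteq U\}$ for $a\in B$, and the model satisfies $\nu$ and $\f$.

This proves the first claim and reduces the logic to ideal membership. For the converse reduction, $c\in\Id(Z)$ iff $\bigwedge_{a\in Z}\F_a\bot\to\F_c\bot$ is valid. Indeed, $\F_a\bot$ says that $a\in\ann(\varnothing)$, and $\ann(\varnothing)$ can be any ideal in a one-point seat.
\end{proof}

In a distributive lattice, $c\in\Id(Z)$ iff $c\le\bigvee Z$. So Theorem~\ref{thm:dec2} gives decidability for all computable bounded distributive lattices, which covers finite lattices of qualifications and the waiting times of Example~\ref{ex:reusable}.

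\section{Interpreting second-order logic}\label{sec:consumable}

In this section, $a\in K$ is arbitrary and seats need not be uniform. We turn a second-order sentence $\psi$ into a formula $\Phi_\psi\in\Lang_a$. We first pass to a logic of independently shrinking open sets (Section~\ref{sec:frames}), then simulate that logic in seats (Section~\ref{sec:simulation}), and finally build seats that satisfy $\Phi_\psi$ (Section~\ref{sec:realisation}).

Second-order logic has its full semantics, and structures are non-empty. As far as satisfiability is concerned, we may assume that $\psi$ is \emph{simple} in the following sense (Appendix~\ref{app:simple}). Its signature consists of finitely many binary relation symbols. Its only variables are set variables $Y_3,\dots,Y_n$, each bound exactly once. It is built by $\neg$, $\land$ and $\exists$ from atoms $Y_i\circ Y_j$ and $R(Y_i,Y_j)$ with $i\ne j$. The first atom says that the two sets meet. The second says that $R$ relates some element of $Y_i$ to some element of $Y_j$.

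\subsection{Sorted frames}\label{sec:frames}

The \emph{sorts} are $1,\dots,n$. There is a \emph{test} $e_{ij}$ of sorts $i,j$ for all $i<j$, also written $e_{ji}$, and a test $R$ of sorts $1,2$ for each relation symbol $R$.

\begin{definition}
A \emph{sorted frame} consists of topological spaces $P_1,\dots,P_n$ and, for each test $q$ of sorts $i,j$, a relation $q$ between open subsets of $P_i$ and open subsets of $P_j$. \emph{Sorted formulas} are given by
\[
\theta::=\nem_i\mid q\mid\neg\theta\mid\theta\land\theta\mid\exists_i\theta.
\]
They are evaluated at tuples $(u_1,\dots,u_n)$ of open sets $u_i\subseteq P_i$. The atom $\nem_i$ says that $u_i\neq\varnothing$, and $q$ says that $q(u_i,u_j)$. The formula $\exists_i\theta$ says that $\theta$ holds after $u_i$ is replaced by some open subset of $u_i$. We write $\forall_i$ for $\neg\exists_i\neg$. The frame \emph{satisfies} $\theta$ if $\theta$ holds at $(P_1,\dots,P_n)$.
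\end{definition}

In the \emph{standard frame} of a structure $\mathfrak{D}$ with domain $D$, each $P_i$ is the discrete space $D$, the test $e_{ij}(u,v)$ holds iff $u\cap v\ne\varnothing$, and $R(u,v)$ holds iff $R^{\mathfrak{D}}$ meets $u\times v$.

For $i\ne j$, let $i\approx j$ abbreviate $\nem_i\land\nem_j\land\forall_i\forall_j(\nem_i\land\nem_j\to e_{ij})$. Let $\mathit{Eq}$ be the conjunction of $\exists_1\exists_2(1\approx2)$ and, for all distinct $i,j,k$, the formulas
\begin{gather}
\forall_i\forall_j\bigl(i\approx j\to\exists_k(j\approx k)\bigr),\label{eq:total}\\
\forall_i\forall_j\forall_k\bigl(i\approx j\land j\approx k\to i\approx k\bigr).\label{eq:trans}
\end{gather}
Define a translation $*$ that commutes with $\neg$ and $\land$ by
\begin{gather*}
(Y_i\circ Y_j)^*=\exists_i\exists_j(i\approx j),\qquad(\exists Y_i\,\chi)^*=\exists_i\chi^*,\\
R(Y_i,Y_j)^*=\exists_i\exists_j\exists_1\exists_2(i\approx1\land j\approx2\land R).
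\end{gather*}
Put $\theta_\psi=\mathit{Eq}\land\psi^*$.

\begin{lemma}\label{lem:frames}
If some sorted frame satisfies $\theta_\psi$, then $\psi$ has a model. If $\mathfrak{D}\models\psi$, then the standard frame of $\mathfrak{D}$ satisfies $\theta_\psi$.
\end{lemma}
\begin{proof}
Consider any frame that satisfies $\mathit{Eq}$. Form the graph whose vertices are the pairs $(i,u)$ with $u$ open in $P_i$. Two vertices $(i,u)$ and $(j,v)$ are adjacent if $i\ne j$ and $i\approx j$ holds of $u$ and $v$. Adjacent sets are non-empty, and adjacency is inherited by non-empty open subsets. Let $D$ be the set of connected components that contain an edge. Then $D\ne\varnothing$, and by \eqref{eq:total} each $d\in D$ has vertices of every sort.

We claim that vertices of different sorts in the same component are adjacent. Otherwise, take a shortest path $v_0,\dots,v_m$ between two such vertices, with $m\ge2$. By \eqref{eq:trans}, no three consecutive vertices have three different sorts. So two sorts alternate, and $m\ge3$. By \eqref{eq:total}, $v_1$ has a neighbour $w$ of a third sort. By \eqref{eq:trans}, $w$ is adjacent to $v_0$ and $v_2$, hence to $v_3$, and so $v_0$ is adjacent to $v_3$. This contradicts minimality.

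Make $D$ into a structure by letting $R$ relate $d$ to $d'$ if $R(u,v)$ for some $(1,u)\in d$ and $(2,v)\in d'$. For an open $u\subseteq P_i$, put
\[
[u]_i=\{d\in D\mid(i,v)\in d\text{ for some }v\subseteq u\}.
\]
Every $S\subseteq D$ has this form. To see this, let $u$ be the union of all $v$ such that $(i,v)$ lies in a member of $S$. Clearly $S\subseteq[u]_i$. If $(i,v')\in d'\in D$ and $v'\subseteq u$, then $v'$ meets some $v$ with $(i,v)\in d\in S$. The vertex $(i,v\cap v')$ is adjacent to all neighbours of $(i,v)$ and to all neighbours of $(i,v')$. Hence $d'=d\in S$.

Let $\chi$ be a subformula of $\psi$. Consider tuples in which $u_i=P_i$ for $i=1,2$ and for every $i$ such that $Y_i$ is bound in $\chi$. Then $\chi^*$ holds at such a tuple iff $\chi$ holds in $D$ under the assignment $Y_i\mapsto[u_i]_i$. For atoms, this follows from the claim about adjacency. The Boolean steps are trivial. The step for $\exists Y_i$ holds because $u_i=P_i$ and $[\cdot]_i$ maps onto the power set of $D$. Hence the frame satisfies $\psi^*$ iff $D\models\psi$.

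This proves the first statement. In the standard frame of $\mathfrak{D}$, the formula $i\approx j$ says that $u_i$ and $u_j$ are the same singleton. So $\mathit{Eq}$ holds and the construction returns a copy of $\mathfrak{D}$, which proves the second statement.
\end{proof}

\subsection{Simulation in seats}\label{sec:simulation}

Write out all abbreviations in $\theta_\psi$ and number its occurrences of quantifiers $1,\dots,m$. Let $s(k)$ be the sort of the $k$th occurrence. We use the following propositional variables, called \emph{colours}:
\begin{itemize}
\item $p_i$ for each sort $i$;
\item a \emph{marker} $m_q$ for each test $q$;
\item a \emph{token} $t_k$ for $1\le k\le m$;
\item a \emph{controller} $c_k$ for $0\le k\le m$.
\end{itemize}
Their extensions, also called colours, are written $P_i$, $M_q$, $T_k$ and $C_k$. Let $\rho_k$ be the disjunction of all colours other than $p_{s(k)}$, $t_k$ and $c_k$. Let $\mathit{Ax}$ be the conjunction of the following formulas, for all distinct colours $y,y'$ and $1\le k\le m$:
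\begin{gather}
\E y\land\A(y\to\Box y)\land\A\neg(y\land y'),\label{ax:colours}\\
\A\bigl(c_k\to\F_a\neg(t_k\lor p_{s(k)})\bigr),\label{ax:can}\\
\A\bigl(c_k\to[\zero](\E t_k\land\E\rho_k\to\neg\F_a\neg(t_k\lor\rho_k))\bigr).\label{ax:cannot}
\end{gather}
The first makes the colours non-empty, open and disjoint. The second allows the $k$th token to be discarded together with the sort $s(k)$. The third prevents any non-empty open part of the colours in $\rho_k$ from being discarded with the token.

Define a translation $\dagger$ of the occurrences of subformulas of $\theta_\psi$. It commutes with $\neg$ and $\land$. For a test $q$ of sorts $i,j$, and for the $k$th quantifier, we put
\begin{align*}
\nem_i^\dagger&=\E p_i,\\
q^\dagger&=\E\eff{\zero}\Bigl(\E p_i\land\E p_j\land\E m_q\land\E c_0\land\A\bigl(c_0\to\F_a\neg(p_i\lor p_j\lor m_q)\bigr)\Bigr),\\
(\exists_{s(k)}\chi)^\dagger&=\E\bigl(c_k\land\eff{a}(\A\neg t_k\land\chi^\dagger)\bigr).
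\end{align*}
The truth of $\chi^\dagger$ at $(x,U)$ does not depend on $x$, so we write $U\models\chi^\dagger$. Finally, let
\[
\Phi_\psi=\mathit{Ax}\land\theta_\psi^\dagger .
\]

Call a set \emph{removable at $z$} if it is disjoint from some member of $\evid_a(z)$. Subsets of removable sets are removable.

\begin{definition}
Let $\bm{M}$ be a model that satisfies $\mathit{Ax}$. The \emph{frame of $\bm{M}$} has the subspaces $P_1,\dots,P_n$ as its spaces. It makes $q(u,v)$ true if there are non-empty open sets $u'\subseteq u$, $v'\subseteq v$, $M'\subseteq M_q$ and $C'\subseteq C_0$ such that $u'\cup v'\cup M'$ is removable at every point of $C'$.
\end{definition}

Formula \eqref{ax:cannot} does not stop a purchase from discarding nowhere dense parts of the other colours. The next lemma shows that such losses are harmless. For open sets, write $u\equiv\tilde u$ if every non-empty open subset of either set meets the other.

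\begin{lemma}\label{lem:invariance}
In the frame of $\bm{M}$, tuples that are coordinatewise related by $\equiv$ satisfy the same sorted formulas.
\end{lemma}
\begin{proof}
If $u\equiv\tilde u$ and $u'\subseteq u$ is open, then $u'\equiv u'\cap\tilde u$. In particular, $u'\cap\tilde u$ is non-empty if $u'$ is. So witnesses for $\nem_i$, for tests and for $\exists_i$ can be moved from $u$ to $\tilde u$ by intersecting them with $\tilde u$. The lemma follows by induction and symmetry.
\end{proof}

An open set $U$ is \emph{ready} for an occurrence of a subformula $\chi$ if it meets every non-empty open subset of $C_0$, of each $M_q$, and of $T_k$ and $C_k$ for each quantifier $k$ that occurs in $\chi$.

\begin{lemma}[Truth Lemma]\label{lem:truth}
Let $\bm{M}$ satisfy $\mathit{Ax}$ and let $U$ be ready for $\chi$. Then $U\models\chi^\dagger$ iff $\chi$ holds at $(U\cap P_1,\dots,U\cap P_n)$ in the frame of $\bm{M}$. In particular, $\bm{M}$ satisfies $\Phi_\psi$ iff its frame satisfies $\theta_\psi$.
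\end{lemma}
\begin{proof}
We use induction on $\chi$. The cases of $\nem_i$, $\neg$ and $\land$ are immediate.

\emph{Case $\chi=q$, of sorts $i,j$.} We have $U\models q^\dagger$ iff some open $V\subseteq U$ meets $P_i$, $P_j$, $M_q$ and $C_0$, and $V\cap(P_i\cup P_j\cup M_q)$ is removable at every point of $V\cap C_0$. The traces of such a $V$ on the four colours witness $q(U\cap P_i,U\cap P_j)$. Conversely, given witnesses $u',v',M',C'$, take $V=u'\cup v'\cup(M'\cap U)\cup(C'\cap U)$. The last two sets are non-empty because $U$ is ready.

\emph{Case $\chi=\exists_i\chi'$, where this is the $k$th quantifier.} Suppose that $U\models\chi^\dagger$. Then there are $z\in U\cap C_k$ and $W\in\evid_a(z)$ such that $V=U\cap W$ contains $z$, misses $T_k$ and satisfies $\chi'^\dagger$.

We claim that $W$ meets every non-empty open subset $N$ of every colour in $\rho_k$. Suppose that $W\cap N=\varnothing$, and consider the neighbourhood
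\[
V'=C_k\cup(U\cap T_k)\cup N
\]
of $z$. Since $U$ is ready, $U\cap T_k\ne\varnothing$, so $(z,V')\models\E t_k\land\E\rho_k$. Since $W\cap V'\subseteq C_k$, also $(z,V')\models\F_a\neg(t_k\lor\rho_k)$. This contradicts \eqref{ax:cannot}.

By the claim, $V$ is ready for $\chi'$, and $V\cap P_j\equiv U\cap P_j$ for all $j\ne i$. By the induction hypothesis, $\chi'$ holds at $(V\cap P_1,\dots,V\cap P_n)$. By Lemma~\ref{lem:invariance}, it still holds when every coordinate $j\ne i$ is restored to $U\cap P_j$. So $V\cap P_i$ witnesses $\exists_i\chi'$.

Conversely, let the open set $v\subseteq U\cap P_i$ witness $\exists_i\chi'$. Since $U$ is ready, there is $z\in U\cap C_k$. By \eqref{ax:can}, some $W_0\in\evid_a(z)$ misses $T_k\cup P_i$. Let $W$ be the union of $W_0$, $v$, and all colours other than $T_k$ and $P_i$. Then $z\in W\in\evid_a(z)$. The set $V=U\cap W$ misses $T_k$, has trace $v$ on $P_i$, and agrees with $U$ on all other colours. Thus $V$ is ready for $\chi'$, and $V\models\chi'^\dagger$ by the induction hypothesis. Hence $U\models\chi^\dagger$.
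\end{proof}

\subsection{Realisation}\label{sec:realisation}

Let $\mathfrak{D}$ be a structure with domain $D$ for the signature of $\psi$. Take points $(i,d)$ of colour $p_i$ for all $d\in D$, one point $\hat m_q$ of colour $m_q$ for each $q$, and one point $\hat t_k$ of colour $t_k$ for each $k$. The \emph{blocks} are the sets
\begin{itemize}
\item $G_k=\{\hat t_k\}\cup P_{s(k)}$, for $1\le k\le m$;
\item $\{\hat m_q,(i,d),(j,d')\}$, where $q$ has sorts $i,j$ and $q(\{d\},\{d'\})$ holds in the standard frame of $\mathfrak{D}$.
\end{itemize}
Add a point $z_G$ for each block $G$. Its colour is $c_k$ if $G=G_k$, and $c_0$ otherwise. Let $X_0$ be the set of all these points. It is finite if $D$ is.

\begin{definition}
A seat on a set $X\supseteq X_0$ \emph{realises} $(\psi,\mathfrak{D})$ if
\begin{enumerate}
\item[(i)] every point of $X_0$ is isolated;
\item[(ii)] every block $G$ is removable at $z_G$;
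\item[(iii)] every subset of $X_0$ that is removable at some $z_G$ is included in a block.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:reduction}
If $\Phi_\psi$ is satisfiable in any seat, then $\psi$ has a model. If $\mathfrak{D}\models\psi$, then $\Phi_\psi$ is satisfiable in every seat that realises $(\psi,\mathfrak{D})$.
\end{proposition}
\begin{proof}
The first statement follows from Lemmas~\ref{lem:truth} and~\ref{lem:frames}.

For the second, colour $X_0$ as above and leave the other points uncoloured. Then (i) gives \eqref{ax:colours} and (ii) gives \eqref{ax:can}. The only block containing $\hat t_k$ is $G_k$, and it has no point of a colour in $\rho_k$. So (iii) gives \eqref{ax:cannot}.

By Lemmas~\ref{lem:frames} and~\ref{lem:truth}, it remains to show that the frame of this model is the standard frame of $\mathfrak{D}$. If $u'$ and $v'$ witness $q(u,v)$ in the former, then $u'\cup v'\cup\{\hat m_q\}$ lies in a block by (iii), so $q(u,v)$ holds in the latter. Conversely, if $q(u,v)$ holds in the standard frame, there is a block $G=\{\hat m_q,x,y\}$ with $x\in u$ and $y\in v$. By (ii), the sets $\{x\}$, $\{y\}$, $\{\hat m_q\}$ and $\{z_G\}$ are witnesses.
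\end{proof}

\begin{lemma}\label{lem:realise}
The pair $(\psi,\mathfrak{D})$ is realised
\begin{enumerate}
\item by a continuous uniform seat on $X_0$, if $a$ is consumable;
\item by a continuous seat on $X_0$, if $a$ is not unlimited;
\item by a finite probabilistic seat, if $K=[0,\infty]$, $0<a<1$ and $D$ is finite.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Make $X_0$ discrete, and apply Lemma~\ref{lem:rep} to the family of sets whose complement is included in a block. For continuity, we must show that a directed union of subsets of blocks lies in a block. If the union is finite, it is a member of the directed family. Otherwise, the members with more than three elements are cofinal. Each of them lies in one of the finitely many $G_k$, so a cofinal subfamily lies in a single $G_k$.

2. Make $X_0$ discrete, and apply Lemma~\ref{lem:rep} to the principal filters $\fam(z_G)=\{U\mid X_0\setminus G\subseteq U\}$, with $\fam(x)=\{X_0\}$ at all other points.

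3. Let $N$ be the number of blocks and put $\varepsilon=\min(1-a,a/N)$. Let the points of $X_0$ be isolated and have mass $0$. Add the following points:
\[
\begin{array}{lll}
\text{point}&\text{least neighbourhood}&\text{mass}\\\hline
y_G\text{, for each block }G&\{y_G\}\cup(X_0\setminus G)&\varepsilon\\
y_0&\{y_0\}&1-a-\varepsilon\\
y_1&\{y_1\}\cup X_0&a-(N-1)\varepsilon
\end{array}
\]
The masses are non-negative and sum to $1$. The family $\evid_a$ consists of the open sets of measure at least $1-a$. It contains $\{y_0,y_G\}\cup(X_0\setminus G)$, which gives (ii). For (iii), let $W\in\evid_a$ miss a non-empty $Z\subseteq X_0$. Then $y_1\notin W$. The mass of $y_0$ is less than $1-a$, so $W$ contains some $y_G$. Hence $X_0\setminus G\subseteq W$, that is, $Z\subseteq G$.
\end{proof}

\section{The dichotomies}\label{sec:dichotomies}

We now combine the two preceding sections. Call a set of formulas \emph{second-order complete} if it is many-one equivalent to the set of valid second-order sentences. Such a set is not recursively enumerable, or even arithmetical; see \cite{Vaananen} for its exact complexity.

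\begin{lemma}\label{lem:hard}
Let $\mathsf{C}$ be a class of seats.
\begin{enumerate}
\item If every pair $(\psi,\mathfrak{D})$ is realised in $\mathsf{C}$, then second-order validity many-one reduces to the $\Lang_a$-logic of $\mathsf{C}$.
\item If every pair with $\mathfrak{D}$ finite is realised in $\mathsf{C}$, then this logic is $\Pi^0_1$-hard, and so it is not recursively enumerable.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By Proposition~\ref{prop:reduction}, $\neg\Phi_\psi$ is valid in $\mathsf{C}$ iff $\psi$ has no model.

2. The same equivalence holds whenever all models of $\psi$ are finite. Given a first-order sentence $\sigma$ in one binary relation, take a new relation symbol $<$. Let $\psi$ say that $\sigma$ holds and that $<$ is a linear order in which every non-empty set has a least and a greatest element. This is a monadic sentence, so it has a simple equivalent (Appendix~\ref{app:simple}). Its models are finite, and it has a model iff $\sigma$ has a finite one. By Trakhtenbrot's theorem, finite satisfiability of first-order sentences in one binary relation is $\Sigma^0_1$-complete \cite{BGG}.
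\end{proof}

\begin{theorem}[Dichotomy for one budget]\label{thm:one}
Let $K$ be any semiring and let $a\in K$.
\begin{enumerate}
\item The $\Lang_a$-logic of uniform seats is decidable if $a$ is reusable, and second-order complete if $a$ is consumable.
\item The $\Lang_a$-logic of all seats is decidable if $a$ is unlimited, and second-order complete otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
Decidability in part~1 is Theorem~\ref{thm:dec1}. If $a$ is unlimited, then $\evid_a(x)=\topo$ in every seat, so the logics in parts~1 and~2 coincide. The lower bounds follow from Lemma~\ref{lem:realise}(1,2) and Lemma~\ref{lem:hard}(1). The upper bounds are proved in Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Dichotomy for all budgets]\label{thm:all}
Let $K$ be a computable semiring.
\begin{enumerate}
\item If every element of $K$ is reusable, the $\Lang_K$-logic of continuous uniform seats equals that of finite uniform seats, and it is Turing equivalent to ideal membership in $K$.
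\item If some element of $K$ is consumable, the $\Lang_K$-logics of uniform seats and of continuous uniform seats are second-order complete. The $\Lang_K$-logic of finite uniform seats is then not recursively enumerable.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~1 is Theorem~\ref{thm:dec2}. Part~2 follows from Lemma~\ref{lem:realise}(1), Lemma~\ref{lem:hard} and Appendix~\ref{app:upper}.
\end{proof}

One might suspect that the lower bounds rely on artificial cost functions. The next result shows that axiomatisability fails even for costs given by a measure.

\begin{theorem}[Probabilistic costs]\label{thm:prob}
Let $0<a<1$, and let $\mathsf{C}$ be a class of seats over $[0,\infty]$ that contains all finite probabilistic seats. Then the $\Lang_a$-logic of $\mathsf{C}$ is not recursively enumerable.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:realise}(3) and Lemma~\ref{lem:hard}(2).
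\end{proof}

\begin{corollary}
If $a$ is consumable, there is a formula of $\Lang_a$ that is valid in uniform seats if and only if the Continuum Hypothesis holds. The same formula, up to the name of the budget, serves for all $K$ and all consumable $a$, and the equivalence is provable in ZFC.
\end{corollary}
\begin{proof}
A second-order sentence can describe a copy of $\mathbb{N}$, its power set, and an infinite subset of the latter that is in bijection with neither. This sentence has a model iff the Continuum Hypothesis fails. Let $\psi$ be an equisatisfiable simple sentence and take $\neg\Phi_\psi$. Then apply Proposition~\ref{prop:reduction} and Lemma~\ref{lem:realise}(1).
\end{proof}

\begin{remark}\label{rem:static}
A consumable budget without effort is harmless: the effort-free part of the $\Lang_a$-logic of uniform seats is decidable. The treatment of $\Box$, $\A$ and $\F_a$ in Lemma~\ref{lem:nf} does not use reusability, so we may consider a conjunction of literals. Let its $\F_a$-literals be $\F_a\beta_i$, including $\F_a\top$, and $\neg\F_a\delta_j$. On a given space, some upper family makes them true iff $\neg\A(\Box\beta_i\to\delta_j)$ holds for all $i,j$. Indeed, the least candidate is the upward closure of the sets $\Int|\beta_i|$. By Lemma~\ref{lem:rep}, this reduces satisfiability to the logic of $\Box$ and $\A$.
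\end{remark}

\section{Related Work}\label{sec:related}

Seats, the static language, the annotation of subspaces and costs given by measures all come from \cite{MMPS}. That paper proves completeness and undefinability results and leaves decidability and dynamics open. Earlier static logics of costly knowledge include \cite{NT,BFHL}. Dolgorukov, Galimullin and Gladyshev \cite{DGG} give a decidable dynamic logic in which agents pay for specified queries, and they propose quantification over queries as future work. Our results concern such a quantifier in the topological setting. Costs have also recently been added to programs in dynamic logic \cite{MaP} and to forcing relations in positive topology \cite{MS}.

Unrestricted effort is due to Moss and Parikh \cite{MP,DMP}, and Georgatos \cite{Georgatos} proved its logic over topological spaces decidable. Van Ditmarsch, Knight and \"Ozg\"un \cite{DKO} eliminate arbitrary announcements on topological spaces by means of normal forms. Baltag, \"Ozg\"un and Vargas Sandoval \cite{BOV} identify effort with that quantifier. Their results correspond to the case of an unlimited budget in Section~\ref{sec:reusable}. For a proper filter, the operator $\J_a$ appears and the finite model property is lost. Our sketches resemble the Kripke frames for intuitionistic epistemic logic \cite{AP}.

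Several other logics of model change are undecidable. This holds for quantified announcements with several agents \cite{ADF} and for the stepwise removal of states from a Kripke frame \cite{BMZ}. Satisfiability for iterated announcements is $\Sigma^1_1$-complete \cite{MM}. The idea of interpreting higher-order theories by means of propositional quantifiers goes back to Fine \cite{Fine}, and Theorem~\ref{thm:one}(2) is close to it in spirit, since state-dependent filters can act as an accessibility relation. A propositional quantifier, however, binds a variable that can be consulted later. Effort binds no variable, and Section~\ref{sec:simulation} uses the budget to make up for this.

\section{Conclusion}\label{sec:conclusion}

For an agent who can spend resources as well as reason about them, the decisive question is whether they are used up. With one budget and uniform bounded seats, a reusable resource gives a decidable logic and a consumable resource gives second-order logic, whatever the semiring. For continuous uniform seats over computable semirings with decidable ideal membership, the same line divides the logics with all budgets.

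One case remains open: we do not know whether the logic of several reusable budgets is decidable over all uniform seats. Lemma~\ref{lem:law} requires the $\F$-literals of a disjunct to share a budget, and we used continuity to get around this. The exact complexity of the logic of probabilistic seats is also open. Finally, it would be useful to find decidable fragments for consumable resources, for instance by bounding the alternation of $\eff{a}$ and $[a]$.

\appendix
\section{Appendix: Remaining proofs and details}\label{app}

\subsection{Proof of Lemma~\ref{lem:rep}(2)}\label{app:rep}

We first show that $bc\in\Id(aKa)$ for all $b,c\in\Id(\{a\})$. In the first reading, $b$ and $c$ are finite sums of elements $kal$, so the claim follows by distributivity. The strong ideal generated by $Z$ consists of those $b$ such that $b\oplus b'$ lies in the ordinary ideal generated by $Z$, for some $b'$. In the second reading, we choose such $b'$ and $c'$ for $b$ and $c$. Then $(b\oplus b')(c\oplus c')$ lies in the ordinary ideal generated by $aKa$, and $bc$ is one of its summands.

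Let $a$ be consumable. The three values of $\ann$ form a chain $\Id(aKa)\subseteq\Id(\{a\})\subseteq K$, which gives \eqref{s:mono}. Condition \eqref{s:comb} is immediate if $U=X$ or $V=X$, since the values are ideals. Otherwise $b,c\in\Id(\{a\})$, so $bc\in\Id(aKa)\subseteq\ann(U\cap V,x)$. Since $a\notin\Id(aKa)$, we have $\evid_a(x)=\fam(x)$.

For the two-valued annotation, \eqref{s:mono} is clear. In \eqref{s:comb}, either both $U$ and $V$ belong to the filter $\fam(x)$, or one factor belongs to $\Id(\varnothing)$ and so does the product. Since $a\notin\Id(\varnothing)$, we again have $\evid_a(x)=\fam(x)$.

The claim about uniformity is clear. For continuity, let $U=\Int\bigcap_iU_i$ for a downward directed family. Then $U=X$ iff all $U_i=X$. By the closure assumption, $U\in\fam(x)$ iff all $U_i\in\fam(x)$. In both constructions, $\ann(U,x)$ is therefore the least of the values $\ann(U_i,x)$.\qed

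\subsection{Simple sentences}\label{app:simple}

We recall the standard reduction. Take a second-order sentence, which we may assume to be relational, and quantify its relation symbols existentially. Relativise it to a non-empty set $B$. For each arity $k$ that occurs, introduce a set $B_k$ and $k$ binary relation symbols. Add first-order axioms saying that these relations are functions from $B_k$ to $B$ that jointly give a bijection $B_k\to B^k$. Replace $k$-ary relation variables by variables for subsets of $B_k$, and quantify $B$ and the $B_k$ existentially. The result is an equisatisfiable monadic sentence whose signature consists of binary relations.

Every such monadic sentence has a simple equivalent, which can be computed. We express $Y\subseteq Y'$ by $\forall Z(Z\circ Y\to Z\circ Y')$, and $Y\ne\varnothing$ by $\exists Z(Z\circ Y)$. A singleton is a non-empty set any two of whose non-empty subsets meet. So individual variables can be replaced by variables for singletons, with $\circ$ expressing both membership and equality. If an atom contains the same variable twice, replace one occurrence by a fresh variable that is required to have the same extension. Finally, rename the bound variables apart.\qed

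\subsection{Upper bounds in Theorems~\ref{thm:one} and~\ref{thm:all}}\label{app:upper}

Present a space as a two-sorted structure of points and open sets, with an extensional membership relation. The axioms of a topology, including closure under arbitrary unions, form a second-order sentence. A valuation is given by unary predicates.

For $\Lang_a$, add a binary relation for `$U\in\evid_a(x)$'. By Lemma~\ref{lem:rep}, if $a$ is not unlimited, the families $\evid_a(x)$ that occur in seats are exactly the upper families when $a$ is consumable, and exactly the filters when $a$ is reusable. These conditions and uniformity are first-order. So is the truth of a given formula at $(x,U)$. Hence each $\f\in\Lang_a$ yields, effectively, a second-order sentence that is valid iff $\f$ is valid in the class in question.

For $\Lang_K$ with $K$ computable, add a third sort, and use a second-order axiom to make it the standard model of arithmetic. The domain and the operations of $K$ are definable there. Represent $\ann$ by a ternary relation. The seat axioms, uniformity and continuity are then second-order conditions, and the same translation applies.\qed

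\end{document}
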